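\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\nn}{\nonumber}
\newcommand{\EP}{\mathsf{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bc}{\bar c}
\newcommand{\bd}{\bar d}
\newcommand{\bS}{\bar S}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{center}
{\Large \bf Exact Capacity Regions for Two Classes of Gaussian\\[1mm] Cognitive Interference Channels with State}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The Gaussian cognitive interference channel $Y=X_1+aX_2+S+N_1$, $Z=bX_1+X_2+cS+N_2$ is studied. Both receivers decode a message shared by the two transmitters, receiver 2 also decodes a message of transmitter 2, and the state $S$ is noncausally known only at transmitter 2. Let $P_1$, $P_2$ and $Q$ be the powers of the inputs and the state. For $0<|a|\le 1$, the entire capacity region is determined for two explicit classes of channels. The first consists of all channels with $ac\ge1$ and $Q\ge a^2P_2$, for arbitrary $b$ and $P_1$. The second includes all channels with $(c-1/a)^2Q\le1$ for which $ac\notin(a^2,1)$, or $ab\ge1$, or $P_1=0$. In both classes, capacity is achieved by two layers of dirty paper coding, with a common layer that is in general tuned to neither receiver. The converse quantifies the loss that results from writing on two differently scaled copies of the state. It is based on a new sharp entropy power inequality for dependent summands. It is also shown that some restriction on the parameters is necessary. For every $0<|a|<1$, if $c=0$, $P_1=0$, $P_2$ is small and $Q$ is large, then jointly Gaussian signaling is strictly suboptimal, even with Marton coding and time sharing.
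\end{abstract}

\section{Introduction}

A transmitter that knows an additive Gaussian state in advance can remove its effect at one receiver at no cost in rate \cite{GP,Costa83}. The same is true in a scalar Gaussian broadcast channel with private messages, because each message can be precoded for its own receiver \cite{Steinberg}. A message that two receivers must both decode is harder to handle. The precoder that suits one receiver depends on the state gain and the noise level at that receiver, and it is usually wrong for the other.

This difficulty has been studied mainly through bounds. For a single common message, Khisti, Erez, Lapidoth and Wornell \cite{Khisti} gave inner and outer bounds that meet in the limits of strong state and of high signal-to-noise ratio. Further bounds for compound dirty paper channels appear in \cite{PS}, and constant-gap results in \cite{RS}. Nair, El Gamal and Chia \cite{NEC} showed that Marton coding can improve on a single Gel'fand-Pinsker codebook.

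The same difficulty is central to the cognitive interference channel with state introduced by Duan and Liang \cite{DL}, in which both receivers decode the primary message. The capacity region without state is known \cite{Liang09}. For the Gaussian channel with state and $|a|\le1$, two inner bounds are given in \cite{DL}. In each of them the common layer is precoded for one of the receivers. Two outer bounds are also given. One reveals the state to receiver 2, and the other removes receiver 1 and uses the multiple access result of \cite{SSV}. These bounds determine parts of the boundary of the capacity region, and they determine the whole region under two less noisy conditions. Each outer bound, however, leaves only one receiver that needs precoding. Neither can measure the conflict between the two receivers.

In this paper, we prove a converse that measures this conflict exactly for two classes of channels with $0<|a|\le1$, and we obtain their entire capacity regions (Theorem~\ref{th:cap}). In the first class, the ratio of the state to the cognitive signal is at least as large at receiver 2 as at receiver 1, with the same sign, and the state is at least as strong as the cognitive signal at receiver 1. There is no other restriction on the powers or on $b$. In the second class, the mismatch between the states seen by the two receivers is bounded, and one of three further conditions holds. The optimal scheme is the superposition scheme of \cite{DL}, with the dirty paper coefficient of the common layer left free. The same converse gives the capacity region of the numerical example in \cite[Fig.~3]{DL}, for which only part of the boundary was known. To our knowledge, these capacity regions were previously known only in special cases, such as those covered by \cite{DL} and \cite{Liang09}.

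The main tool is an entropy power inequality (Theorem~\ref{th:epi}). It compares a sum $J+E$, in which $E$ may depend arbitrarily on $J$, with the sum of $J$ and independent Gaussian noise. It gives both an upper and a lower bound. In the converse, we regard the output of receiver 1 and the state itself as two dependent perturbations of one signal. The lower bound is applied to the output and the upper bound to the state. Costa's concavity of entropy power \cite{Costa85} then connects the two.

The proof of Theorem~\ref{th:epi} uses the information-constrained coupling of Bai, Wu and \"Ozg\"ur \cite{BWO}, which is derived from Talagrand's inequality \cite{Talagrand}. Talagrand's inequality was used for interference channel converses in \cite{PW}. Other entropy power inequalities for dependent summands are known. They impose conditions on the scores \cite{Johnson}, maximize over couplings \cite{AC}, or contain a Fisher information correction \cite{MMR}. Ours holds for the given joint law and involves only the power and the conditional entropy of $E$.

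We do not determine the capacity region for all parameters. We show, however, that the Gaussian formula cannot hold for all of them (Theorem~\ref{th:sub}). For every $0<|a|<1$, in a regime of low power and strong state with $c=0$ and $P_1=0$, an on-off power pattern chosen by the message outperforms every jointly Gaussian evaluation of the inner bound in \cite{NEC}.

Section~\ref{sec:model} gives the model and the notation. Section~\ref{sec:epi} proves the entropy power inequality. Section~\ref{sec:gauss} contains the inner and outer bounds and the capacity theorems. Section~\ref{sec:sub} treats the suboptimality of Gaussian signaling, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Channel Model}\label{sec:model}

At time $i$, receivers 1 and 2 observe
\begin{align}
Y_i&=X_{1i}+aX_{2i}+S_i+N_{1i},\nn\\
Z_i&=bX_{1i}+X_{2i}+cS_i+N_{2i}.\label{eq:model}
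\end{align}
The sequences $S_i\sim\mathcal N(0,Q)$, $N_{1i}\sim\mathcal N(0,1)$ and $N_{2i}\sim\mathcal N(0,1)$ are i.i.d.\ and independent of one another and of the messages. We assume $Q>0$, $P_1\ge0$, $P_2>0$ and, except in Remark~\ref{rem:swap}, $0<|a|\le1$. Logarithms are natural.

\begin{definition}
A code of length $n$ and rates $(R_1,R_2)$ has independent uniform messages $W_k$, taking $\lceil e^{nR_k}\rceil$ values, and encoders $X_1^n(W_1)$ and $X_2^n(W_1,W_2,S^n)$ with $\sum_iX_{ki}^2\le nP_k$. Receiver 1 estimates $W_1$ from $Y^n$, and receiver 2 estimates $(W_1,W_2)$ from $Z^n$. The capacity region is the closure of the set of rate pairs for which the average error probability can be made to tend to zero.
\end{definition}

Our converse uses the power constraints only in expectation. We classify channels by the following conditions:
\begin{align}
&\bullet\ \ ac\ge1\ \text{ and }\ Q\ge a^2P_2;\label{eq:C1}\\
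&\bullet\ \ \Big(c-\frac1a\Big)^2Q\le 1+\frac{\big((|c|\sqrt Q-\sqrt{P_2})^+\big)^2}{1+P_2/4};\label{eq:C2}\\
&\bullet\ \ ac\notin(a^2,1),\ \text{ or }\ ab\ge1,\ \text{ or }\ P_1=0.\label{eq:C3}
\end{align}
To interpret them, divide $Y$ by $a$. Both receivers then see $X_2$ with unit gain, and they see the state with gains $1/a$ and $c$. Condition \eqref{eq:C1} orders these gains and says that transmitter 2 cannot overcancel the state at receiver 1. Condition \eqref{eq:C2} limits the power of the difference between the two scaled states. It holds whenever $(c-1/a)^2Q\le1$, and it also holds for all large $Q$ if $|c-1/a|<|c|/\sqrt{1+P_2/4}$.

We drop the superscript $n$ from vectors. For random vectors in $\mathbb R^n$, let
\[
\ip{U}{U'}=\frac1n\Ex[U^{\mathsf T}U'],\qquad \EP(U|W)=\frac1{2\pi e}\exp\Big(\frac2nh(U|W)\Big).
\]
All vectors have finite second moments. We use the following known facts, in which $N$ is a standard Gaussian vector independent of $(U,W)$.
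\begin{itemize}
\item[(F1)] $\EP(U|W)\le\ip UU$. Equality holds only if $U$ is white zero-mean Gaussian and independent of $W$.
\item[(F2)] $\EP(U+\sqrt tN|W)\ge\EP(U|W)+t$. This is the conditional entropy power inequality \cite{EGK}.
\item[(F3)] If $W$ is finite-valued and $h(U|W)$ is finite, then $t\mapsto\EP(U+\sqrt tN|W)$ is concave on $[0,\infty)$. This follows from \cite{Costa85}, since a weighted geometric mean of positive concave functions is concave.
\item[(F4)] Every law $\mu$ on $\mathbb R^n$ can be coupled with the standard Gaussian law so that the mean squared distance is at most $2D(\mu\|\mathcal N(0,I))$ \cite{Talagrand}.
\end{itemize}

\section{An Entropy Power Inequality for Dependent Summands}\label{sec:epi}

We begin with the coupling of \cite{BWO}, in the form that we need.

\begin{lemma}\label{lem:couple}
Let $0<s_0\le\EP(E|W)$ and $0\le r<1$. On an extension of the probability space, there is a standard Gaussian vector $G$, independent of $W$, such that
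\[
\ip GE\ge r\sqrt{s_0},\qquad \EP(E|G,W)\ge s_0(1-r^2),\qquad \EP(G|E,W)\ge1-r^2 .
\]
\end{lemma}
\begin{proof}
Apply (F4) to the conditional law of $E'=E/\sqrt{s_0}$ given $W$, choosing the couplings measurably \cite[Cor.~5.22]{Villani}. This gives a standard Gaussian $G_0$, independent of $W$, with
\[
\ip{E'-G_0}{E'-G_0}\le\ip{E'}{E'}-1-\log\EP(E'|W)\le\ip{E'}{E'}-1 .
\]
Hence $\ip{G_0}E\ge\sqrt{s_0}$. Let $G=rG_0+\sqrt{1-r^2}\,G_1$, where $G_1$ is standard Gaussian and independent of everything else. Then $I(G;E|W)\le I(G;G_0)=-\frac n2\log(1-r^2)$, and the three claims follow.
\end{proof}

\begin{theorem}\label{th:epi}(Entropy Power Inequality)
Let $J$ and $E$ be random vectors and $M$ a finite-valued random variable, with an arbitrary joint law such that $h(J|M)$ is finite. Let $s=\ip EE$ and $0<s_0\le\EP(E|J,M)$. Put $F(t)=\EP(J+\sqrt tN|M)$, where $N$ is standard Gaussian and independent of $(J,M)$. If $\lambda>0$ and $t\ge0$ satisfy
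\begin{equation}\label{eq:lt}
\lambda s+\lambda(1-\lambda)t=s_0,
\end{equation}
then
\begin{align}
\EP(J+E|M)&\ge\lambda F(t)\qquad\text{if }\lambda\le1,\label{eq:epilow}\\
\EP(J+E|M)&\le\lambda F(t)\qquad\text{if }\lambda>1.\label{eq:epiup}
\end{align}
Here, for $\lambda=1$, we take $t=s$, and equality holds.
\end{theorem}
\begin{proof}
If $\lambda=1$, then $s=s_0$, and (F1) shows that $E$ is white Gaussian and independent of $(J,M)$. So let $\lambda\ne1$.

Take $G$ from Lemma~\ref{lem:couple} with $W=(J,M)$, and put $K=J+E$ and $J_t=J+\sqrt tG$. Since $G$ is independent of $(J,M)$, we have $\EP(J_t|M)=F(t)$. Conditioning reduces entropy, so
\begin{equation}\label{eq:lows}
\EP(K|J_t,M)\ge s_0(1-r^2),\qquad \EP(J_t|K,M)\ge t(1-r^2).
\end{equation}
By (F1) applied to $K-J_t=E-\sqrt tG$, both left-hand sides are at most
\[
\Delta=s+t-2r\sqrt{s_0t}.
\]
The chain rule gives
\begin{equation}\label{eq:chain}
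\EP(K|M)\,\EP(J_t|K,M)=F(t)\,\EP(K|J_t,M).
\end{equation}

If $\lambda<1$, choose $r=\lambda\sqrt{t/s_0}$. From \eqref{eq:lt} and $s\ge s_0$ we get $\lambda t\le s_0$, so $r^2\le\lambda<1$. Also by \eqref{eq:lt},
\[
\Delta=s+t-2\lambda t=s_0(1-r^2)/\lambda .
\]
The first bound in \eqref{eq:lows} and \eqref{eq:chain} now give \eqref{eq:epilow}.

If $\lambda>1$, then \eqref{eq:lt} gives $\lambda t\ge s_0$. Choose $r=\lambda^{-1}\sqrt{s_0/t}$, so that $r^2\le1/\lambda<1$ and
\[
\Delta=s+t-2s_0/\lambda=\lambda t(1-r^2).
\]
The second bound in \eqref{eq:lows} and \eqref{eq:chain} give \eqref{eq:epiup}.
\end{proof}

\begin{remark}
Both inequalities are sharp. They are equalities when $M$ is constant, the pairs $(J_i,E_i)$ are i.i.d.\ zero-mean jointly Gaussian, $s_0=\EP(E|J)$, and $\lambda=\ip{J+E}J/\ip JJ$. As $s_0\to0$, \eqref{eq:epiup} becomes $\EP(J+E|M)\le(1+s/t)F(t)$, which is a form of the converse for the single-user dirty paper channel.
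\end{remark}

\section{Gaussian Channels}\label{sec:gauss}

\subsection{Inner Bound}

For $u,f\in\mathbb R$ and $\ep,A\ge0$, let $\gamma=1/(1+\ep)$ and
\begin{equation}\label{eq:L}
L(u,\ep;A,f)=\frac{1+A^2}{1+(1-\gamma)A^2+A^2\,\dfrac{(f-\gamma u)^2}{1+\gamma u^2}} .
\end{equation}
This function has a Gaussian meaning. Let $V^*,S^*,N^*,N_T$ be independent standard normal variables, and let
\begin{equation}\label{eq:twin}
T^*=A(V^*+fS^*)+N_T,\qquad U^*=V^*+uS^*+\sqrt\ep N^* .
\end{equation}
A direct computation gives
\begin{equation}\label{eq:Lmeaning}
L(u,\ep;A,f)=\frac{\Var(U^*)\Var(S^*|T^*)}{\Var(U^*|T^*)}=e^{2[I(T^*;U^*)-I(T^*;S^*)]}.
\end{equation}
Thus $\frac12\log L$ is the rate of a dirty paper code with coefficient $f$. It is nonincreasing in $|f-\gamma u|$, and $f=\gamma u$ is Costa's choice.

Given $\rho_{21}$, $\rho_{2s}$ and $v\ge1$, define
\begin{equation}\label{eq:params}
\bc=\frac{c\sqrt Q+\rho_{2s}\sqrt{P_2}}{\sqrt v},\quad
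\bd=\frac{\sqrt Q/a+\rho_{2s}\sqrt{P_2}}{\sqrt v},\quad
\ep=\frac{a^{-2}-1}v,\quad \gamma=\frac1{1+\ep},
\end{equation}
\begin{align}
I_Y&=\frac12\log\Big(1+\frac{(\sqrt{P_1}/a+\rho_{21}\sqrt{P_2})^2}{v(1+\bd^2+\ep)}\Big),\nn\\
I_Z&=\frac12\log\Big(1+\frac{(b\sqrt{P_1}+\rho_{21}\sqrt{P_2})^2}{v(1+\bc^2)}\Big).\nn
\end{align}
We abbreviate $L_Y(A,f)=L(\bd,\ep;A,f)$ and $L_Z(A,f)=L(\bc,0;A,f)$.

\begin{proposition}\label{pr:inner}(Inner Bound)
Let $\cR$ be the set of nonnegative pairs $(R_1,R_2)$ such that
\begin{align}
R_1&\le I_Y+\tfrac12\log L_Y(A,f),\nn\\
R_2&\le\tfrac12\log(1+P_2''),\nn\\
R_1+R_2&\le I_Z+\tfrac12\log L_Z(A,f)+\tfrac12\log(1+P_2'')\label{eq:region}
\end{align}
for some $\rho_{21},\rho_{2s},f$ and $P_2',P_2''\ge0$ with
\[
P_2'+P_2''\le(1-\rho_{21}^2-\rho_{2s}^2)P_2,\qquad (f-\bc)^2\le1+\bc^2,
\]
where $v=1+P_2'+P_2''$ and $A^2=P_2'/(1+P_2'')$. Then $\cR$ is contained in the capacity region.
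\end{proposition}
\begin{proof}
By \cite[Corollary 1]{DL} and the usual discretization argument \cite{EGK}, nonnegative rates are achievable if
\begin{align*}
R_1&\le I(X_0T;Y)-I(T;S|X_0),\\
R_2&\le I(T';Z|X_0T)-I(T';S|X_0T),\\
R_2&\le I(TT';Z|X_0)-I(TT';S|X_0),\\
R_1+R_2&\le I(X_0TT';Z)-I(TT';S|X_0),
\end{align*}
where $X_0$ is independent of $S$ and $X_1$ is a function of $X_0$. Let $X_0,X_2',X_2'',S$ be independent Gaussians with variances $1,P_2',P_2'',Q$. With $\beta=\rho_{2s}\sqrt{P_2/Q}$ and $\alpha=fP_2'/\sqrt{vQ}$, set
\begin{align*}
X_1&=\sqrt{P_1}X_0, & X_2&=\rho_{21}\sqrt{P_2}X_0+\beta S+X_2'+X_2'',\\
T&=X_2'+\alpha S, & T'&=X_2''+\frac{P_2''}{1+P_2''}(c+\beta-\alpha)S .
\end{align*}
Put $V^*=(X_2'+X_2''+N_2)/\sqrt v$ and $S^*=S/\sqrt Q$. Then $T$ is a multiple of a variable of the form $T^*$ in \eqref{eq:twin}. After $X_0$ is removed, $Z$ and $Y/a$ are distributed, jointly with $T$, as $\sqrt vU^*$ with parameters $(\bc,0)$ and $(\bd,\ep)$, respectively. The variable $T'$ is Costa's choice for receiver 2 given $(X_0,T)$, so the second bound equals $\frac12\log(1+P_2'')$. The third bound exceeds the second by $\frac12\log L_Z$, which is nonnegative because $(f-\bc)^2\le1+\bc^2$. By \eqref{eq:Lmeaning}, the remaining bounds are those in \eqref{eq:region}.
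\end{proof}

The two inner bounds evaluated in \cite{DL} for $|a|\le1$ correspond to $f=\gamma\bd$ and $f=\bc$. Our converse uses the values in between as well.

\subsection{Outer Bound}

\begin{definition}
A normalized triple $(M,V,\bS)$ consists of a finite-valued $M$ and two random vectors such that $\bS$ is standard Gaussian and independent of $M$, $\ip VV=1$, $\ip V\bS=0$, and $\eta=\EP(V|\bS,M)>0$. We write $\eta=1/(1+A_0^2)$ with $A_0\ge0$. With $N$ standard Gaussian and independent of the triple, we define
\[
\Lambda(u,\ep)=\frac{1+u^2+\ep}{\EP(V+u\bS+\sqrt\ep N|M)} .
\]
\end{definition}

The quantity $\Lambda(u,\ep)$ plays the same role for an arbitrary code as $L(u,\ep;A,f)$ does for a Gaussian code. We write $\Lambda_Y=\Lambda(\bd,\ep)$ and $\Lambda_Z=\Lambda(\bc,0)$.

\begin{lemma}\label{lem:outer}(Outer Bound)
Consider a sequence of codes of rates $(R_1,R_2)$ with vanishing error probability. For each code there are $\rho_{21},\rho_{2s}$ with $\rho_{21}^2+\rho_{2s}^2\le1$, and a normalized triple, such that with $v=1+(1-\rho_{21}^2-\rho_{2s}^2)P_2$ we have $A_0^2\le v-1$ and
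\begin{align}
R_1&\le I_Y+\tfrac12\log\Lambda_Y+\delta_n,\nn\\
R_2&\le\tfrac12\log(v\eta)+\delta_n,\nn\\
R_1+R_2&\le I_Z+\tfrac12\log(v\eta\Lambda_Z)+\delta_n,\label{eq:outer}
\end{align}
where $\delta_n\to0$. If $P_1=0$, then $\rho_{21}=0$.
\end{lemma}
\begin{proof}
Append two channel uses, in each of which one transmitter sends a suitable constant and the other is silent. In this way we may assume $\ip{X_k}{X_k}=P_k$ for $k=1,2$. Since $\ip{X_1}S=0$, we can write
\[
X_2=\rho_{21}\sqrt{P_2/P_1}\,X_1+\rho_{2s}\sqrt{P_2/Q}\,S+X',
\]
where $\ip{X'}{X_1}=\ip{X'}S=0$ and $\ip{X'}{X'}=v-1$. If $P_1=0$, the first term is omitted and $\rho_{21}=0$. Let
\[
M=W_1,\qquad V=(X'+N_2)/\sqrt v,\qquad \bS=S/\sqrt Q .
\]
Then $\eta\ge1/v$, because $N_2$ is independent of $(X',S,M)$. Hence the triple is normalized and $A_0^2\le v-1$.

The quantity $I(W_1;Y)$ depends only on the marginal channel to receiver 1. We may therefore replace $N_1/a$ by $N_2+\sqrt{v\ep}\,N$. Up to multiples of $X_1$, which is a function of $M$, the outputs $Y/a$ and $Z$ then equal $\sqrt v(V+\bd\bS+\sqrt\ep N)$ and $\sqrt v(V+\bc\bS)$. Applying (F1) to $h(Y)$ and $h(Z)$ gives
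\[
\tfrac1nI(W_1;Y)\le I_Y+\tfrac12\log\Lambda_Y,\qquad \tfrac1nI(W_1;Z)\le I_Z+\tfrac12\log\Lambda_Z .
\]
Since $W_2$ is independent of $(W_1,S)$,
\[
\tfrac1nI(W_2;Z|W_1)\le\tfrac1nI(W_2;Z|W_1,S)=\tfrac12\log(v\eta).
\]
Fano's inequality completes the proof.
\end{proof}

For one receiver, the following bound is tight.

\begin{lemma}\label{lem:costa}
For every normalized triple, $\Lambda(u,\ep)\le L(u,\ep;A_0,\gamma u)=(1+\ep)/(\eta+\ep)$.
\end{lemma}
\begin{proof}
Let $U=V+u\bS+\sqrt\ep N$. The chain rule and (F2) give $\EP(U|M)\EP(\bS|U,M)=\EP(U|\bS,M)\ge\eta+\ep$. Linear estimation of $\bS$ from $U$ and (F1) give $\EP(\bS|U,M)\le(1+\ep)/(1+u^2+\ep)$.
\end{proof}

Applying Lemma~\ref{lem:costa} separately to the two receivers allows them different coefficients $f$. The next result shows that a single Gaussian pair $(A,f)$ dominates the code at both receivers. It is the main step of the converse.

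\begin{proposition}\label{pr:ext}(Extremal Inequality)
Let $(M,V,\bS)$ be a normalized triple, let $\bc,\bd\in\mathbb R$ and $\ep\ge0$, and suppose that $\bc$ does not lie strictly between $\gamma\bd$ and $\bd$. Suppose also that either
\begin{itemize}
\item[(i)] $\bd$ lies in the closed interval with endpoints $0$ and $\bc$, or
\item[(ii)] $(1+A_0^2/4)(\bc-\bd)^2\le1+\bc^2$.
\end{itemize}
Then there are $A\in[0,A_0]$ and $f$, with $(f-\bc)^2\le1+\bc^2$, such that
\begin{equation}\label{eq:ext}
\Lambda_Y\le L_Y(A,f),\qquad \eta\Lambda_Z\le\frac{L_Z(A,f)}{1+A^2}.
\end{equation}
\end{proposition}
\begin{proof}
Appendix~\ref{app:comp} derives a comparison lemma from Theorem~\ref{th:epi} and (F3). Appendix~\ref{app:ext} uses that lemma to choose $A$ and $f$.
\end{proof}

\subsection{Capacity Theorems}

\begin{theorem}\label{th:cap}(Capacity)
Let $0<|a|\le1$. The capacity region of the channel \eqref{eq:model} is the region $\cR$ of Proposition~\ref{pr:inner} in each of the following cases:
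\begin{itemize}
\item[(I)] condition \eqref{eq:C1} holds;
\item[(II)] conditions \eqref{eq:C2} and \eqref{eq:C3} hold.
\end{itemize}
\end{theorem}
\begin{proof}
Only the converse remains. The parameters in Proposition~\ref{pr:inner} range over a compact set, and the bounds are continuous in them. It therefore suffices to show that, for each code, \eqref{eq:outer} implies \eqref{eq:region} up to $2\delta_n$ for some admissible parameters.

Suppose first that Proposition~\ref{pr:ext} applies to the triple of Lemma~\ref{lem:outer}. Take $A$ and $f$ from that proposition, and set $1+P_2''=v/(1+A^2)$ and $P_2'=v-1-P_2''$. Both powers are nonnegative, since $A^2\le A_0^2\le v-1$. Moreover $v\eta\le1+P_2''$. Substituting \eqref{eq:ext} into \eqref{eq:outer} gives \eqref{eq:region} up to $\delta_n$.

In case (I), $|\rho_{2s}|\sqrt{P_2}\le\sqrt Q/|a|$, so $a\bd\ge0$. Also $a(\bc-\bd)=(ac-1)\sqrt{Q/v}\ge0$. Thus (i) holds and $\bc$ is not strictly between $\gamma\bd$ and $\bd$, so Proposition~\ref{pr:ext} applies to every code.

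In case (II), let $m=(|c|\sqrt Q-\sqrt{P_2})^+$, so that $v\bc^2\ge m^2$. Since $A_0^2\le v-1\le P_2$, condition \eqref{eq:C2} gives
\[
(1+A_0^2/4)\,v(\bc-\bd)^2=(1+A_0^2/4)(c-1/a)^2Q\le1+A_0^2/4+m^2\le v(1+\bc^2).
\]
This is (ii). Hence Proposition~\ref{pr:ext} applies unless $\bc$ is strictly between $\gamma\bd$ and $\bd$. Appendix~\ref{app:window} shows that, under \eqref{eq:C3}, such codes also satisfy \eqref{eq:region}.
\end{proof}

The example in \cite[Fig.~3]{DL} satisfies \eqref{eq:C2} but not \eqref{eq:C3}. A short numerical estimate covers it as well.

\begin{corollary}\label{cor:example}(Capacity)
For $P_1=P_2=Q=1$, $a=0.8$, $b=0.85$ and $c=0.9$, the capacity region is $\cR$.
\end{corollary}
\begin{proof}
See the end of Appendix~\ref{app:window}.
\end{proof}

\begin{remark}
The earlier outer bounds can be far from $\cR$. Take $a=1$, $P_1=0$ and $Q\ge P_2$, and let $c\to\infty$. The requirement $R_1\ge0$ keeps $Af$ bounded, so $L_Z\to1$ and $I_Z\to0$ uniformly. The first and third bounds in \eqref{eq:region} then show that the largest $R_1$ tends to $\frac14\log(1+P_2)$. Both outer bounds of \cite{DL} permit $R_1=\frac12\log(1+P_2)$.
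\end{remark}

\begin{remark}\label{rem:swap}
When $R_2=0$, the receivers can be exchanged. For $b,c\ne0$, this replaces $(a,b,c,P_1,P_2,Q)$ by $(1/a,1/b,1/c,b^2P_1,a^2P_2,c^2Q)$. Case (I) therefore also determines the largest $R_1$ when $|a|\ge1$, $0<ac\le1$, $c^2Q\ge P_2$ and $b\ne0$.
\end{remark}

\section{Suboptimality of Gaussian Signaling}\label{sec:sub}

We now show that Theorem~\ref{th:cap} does not extend to all channels with $|a|\le1$, even if $\cR$ is enlarged by Marton coding. Let $P_1=0$ and $R_2=0$. For auxiliary variables $(T_0,T_Y,T_Z)$ and an input $X_2$, all jointly distributed with $S$, define
\begin{align*}
K_Y&=I(T_0T_Y;Y)-I(T_0T_Y;S),\\
K_Z&=I(T_0T_Z;Z)-I(T_0T_Z;S),\\
K_+&=K_Y+K_Z-I(T_Y;T_Z|T_0,S).
\end{align*}
By \cite[Theorem 1]{NEC} and discretization, the rate $\min\{K_Y,K_Z,K_+/2\}$ is achievable if $\Ex X_2^2\le P_2$.

Let $R_G$ be the supremum of this rate over jointly Gaussian choices, with vector auxiliaries and time sharing allowed. Time sharing means that $K_Y$, $K_Z$, $K_+$ and the power are averaged over a schedule fixed in advance. The choice $T_0=(X_0,T)$, $T_Z=T'$, with $T_Y$ constant, shows that $R_1\le R_G$ whenever $(R_1,0)\in\cR$.

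\begin{theorem}\label{th:sub}(Gaussian Signaling Is Suboptimal)
Let $0<|a|<1$, $c=0$ and $P_1=0$. There are constants $\theta>1$, $P_0>0$ and $Q_0>0$, depending only on $a$, such that $(\theta R_G,0)$ is achievable whenever $P_2\le P_0$ and $Q\ge Q_0$. In particular, the capacity region of these channels is strictly larger than $\cR$.
\end{theorem}
\begin{proof}
Transmitter 2 is active in a small fraction of the channel uses, in the manner of on-off signaling for capacity per unit cost \cite{Verdu}. The message selects the active uses. Receiver 2 sees no state and decodes the pattern from the received energy. The active symbols carry a dirty paper code for receiver 1. The same energy thus serves both receivers, which jointly Gaussian inputs cannot achieve when the state is strong. The details are in Appendix~\ref{app:sub}.
\end{proof}

\section{Conclusion}\label{sec:concl}

We determined the capacity region of the Gaussian cognitive interference channel with state for two explicit classes with $0<|a|\le1$. In these classes, the best response to two conflicting copies of the state is a compromise dirty paper coefficient, together with a private layer for receiver 2. The converse follows from Theorem~\ref{th:epi} and the concavity of entropy power.

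We have not determined the region for $|a|>1$, or for the remaining channels with $|a|\le1$. Theorem~\ref{th:sub} shows that jointly Gaussian signaling with time sharing is not sufficient for some of the latter. Theorem~\ref{th:epi} does not refer to the channel model, and it may be useful in other converses in which a signal depends on the interference.

\appendix

\vspace{8mm}
\noindent{\Large\bf Appendix}

\section{A Comparison Lemma}\label{app:comp}

Fix a normalized triple. For $j\in\mathbb R$, put
\[
J=V+j\bS,\qquad \xi=(jV-\bS)/\sqrt{1+j^2}.
\]
The pair $(J/\sqrt{1+j^2},\xi)$ is an orthogonal transform of $(V,\bS)$. By the chain rule, $h(J|M)$ is finite and $\EP(\xi|J,M)=\eta\Lambda(j,0)$. This is at most $1$ by (F1), so we can define $\ell_j\ge0$ by
\begin{equation}\label{eq:ell}
\EP(\xi|J,M)=\eta\Lambda(j,0)=\Big(1+\frac{\ell_j^2}{1+j^2}\Big)^{-1}.
\end{equation}
Comparing with \eqref{eq:L}, we see that
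\begin{equation}\label{eq:match}
\eta\Lambda(j,0)\le\frac{L(j,0;A,f)}{1+A^2}\quad\Longleftrightarrow\quad A|f-j|\le\ell_j .
\end{equation}

\begin{lemma}\label{lem:comp}
Let $A>0$, $0<f\le j$ and $A(j-f)\ge\ell_j$. Let $\ep\ge0$ and $\gamma=1/(1+\ep)$. Suppose that $u=j$, or that $u<j$ and $\gamma u\le f$. Define
\[
g=j+A^2(j-f),\qquad \Phi=\gamma(1+fu)-g(f-\gamma u).
\]
Then $\Lambda(u,\ep)\le L(u,\ep;A,f)$ in each of the following cases:
\begin{itemize}
\item[(a)] $\Phi=0$;
\item[(b)] $\Phi\ge0$, $A=A_0$ and $A(j-f)=\ell_j$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $U=V+u\bS+\sqrt\ep N$. For a linear combination $B$ of $V,\bS,N$, let $B^*$ be the same combination of $V^*,S^*,N^*$ in \eqref{eq:twin}. Then $\ip B{B'}=\Cov(B^*,B'^*)$. With $m(B)=\ip B{V+f\bS}$ and $D=1+A^2(1+f^2)$,
\begin{equation}\label{eq:condcov}
\Cov(B^*,B'^*|T^*)=\ip B{B'}-A^2m(B)m(B')/D .
\end{equation}

We have $m(\bS)=f>0$ and $m(J)=1+fj>0$. Also $m(U)=1+fu>0$. This is clear if $u=j$. Otherwise $\gamma(1+fu)\ge g(f-\gamma u)\ge0$, and $1+fu=0$ would force $f=\gamma u$ and $1+\gamma u^2=0$.

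Write $\tilde B=B/m(B)$ for $B\in\{J,U,\bS\}$. For $B\in\{U,\bS\}$, define
\[
w=\Var(\tilde J^*|T^*),\qquad y_B=\Var(\tilde B^*|T^*),\qquad k_B=\Cov(\tilde B^*,\tilde J^*|T^*),
\]
and let $E_B=\tilde B-\tilde J$. Since $m(E_B)=0$, conditioning on $T^*$ does not change any covariance that involves $E_B^*$.

\emph{Step 1: signs.} Computing $\ip{E_B}{\tilde J}$ and $\ip{E_U}{\tilde U}$ gives
\[
k_{\bS}-w=\frac{j-f}{f(1+fj)^2}\ge0,\qquad
w-k_U=\frac{(j-u)(j-f)}{(1+fj)^2(1+fu)}\ge0,
\]
\[
y_U-k_U=\frac{\ep(1+fj)+(j-u)(f-u)}{(1+fu)^2(1+fj)}\ge0 .
\]
The last inequality needs proof only when $f<u<j$. In that case $u-f\le\ep f$, because $\gamma u\le f$, and $j-u<j$.

Next, \eqref{eq:condcov} gives
\begin{align*}
D\Var(S^*|T^*)&=1+A^2,\\
D\Cov(S^*,J^*|T^*)&=g,\\
D\Cov(U^*,J^*|T^*)&=1+uj+A^2(f-u)(f-j),\\
D\Var(U^*|T^*)&=1+u^2+A^2(f-u)^2+\ep D .
\end{align*}
Expanding, we obtain
\begin{equation}\label{eq:Phi}
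y_{\bS}k_U-y_Uk_{\bS}=\frac{\Phi}{\gamma Df^2(1+fu)^2(1+fj)}\ge0 .
\end{equation}
In particular $k_U>0$. Define
\[
\lambda_B=\frac{k_B}w,\qquad t_B=\frac{w(y_B-k_B)}{k_B},\qquad\text{so that}\qquad \lambda_B(w+t_B)=y_B .
\]
We have shown that $0<\lambda_U\le1\le\lambda_{\bS}$ and $0\le t_U\le t_{\bS}$. Moreover $t_U=t_{\bS}$ if $\Phi=0$.

\emph{Step 2: application of Theorem~\ref{th:epi}.} The power of $E_B$ is $s=y_B+w-2k_B$. By \eqref{eq:ell} and the hypothesis $A(j-f)\ge\ell_j$,
\[
\EP(\xi|J,M)\ge\Big(1+\frac{A^2(j-f)^2}{1+j^2}\Big)^{-1}=\Var(\xi^*|J^*,T^*).
\]
Since $E_B$ is a linear combination of $J$, $\xi$ and $N$, (F2) gives
\[
\EP(E_B|J,M)\ge s_0:=\Var(E_B^*|J^*,T^*)=y_B-k_B^2/w .
\]
Substitution shows that $\lambda_Bs+\lambda_B(1-\lambda_B)t_B=s_0$, and that $t_B=s$ if $\lambda_B=1$. We have $s_0>0$ unless $B=U$, $u=j$ and $\ep=0$. In that case $E_U=0$, and the first bound below is trivial. With $F(t)=\EP(\tilde J+\sqrt tN|M)$, Theorem~\ref{th:epi} gives
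\begin{equation}\label{eq:two}
\EP(\tilde U|M)\ge\lambda_UF(t_U),\qquad 1/f^2=\EP(\bS/f\,|M)\le\lambda_{\bS}F(t_{\bS}).
\end{equation}

\emph{Step 3: concavity.} Let $\kappa=1/\Var(S^*|T^*)$, so that $1/f^2=\kappa y_{\bS}$. By (F3), the function $H(t)=F(t)-\kappa(w+t)$ is concave. The second bound in \eqref{eq:two} says that $H(t_{\bS})\ge0$.

In case (a), $t_U=t_{\bS}$, so $H(t_U)\ge0$. In case (b), \eqref{eq:match} gives $\Lambda(j,0)\le L(j,0;A,f)$, which by \eqref{eq:Lmeaning} says that $H(0)\ge0$. Concavity again gives $H(t_U)\ge0$.

The first bound in \eqref{eq:two} now yields
\[
\EP(\tilde U|M)\ge\kappa\lambda_U(w+t_U)=\kappa y_U .
\]
By \eqref{eq:Lmeaning}, this is the claim.
\end{proof}

\section{Proof of Proposition \ref{pr:ext}}\label{app:ext}

If $A_0=0$, then $V$ is standard Gaussian and independent of $(\bS,M)$ by (F1). Then $\Lambda_Y=\Lambda_Z=1$, and we take $A=0$ and $f=\bc$. So assume $A_0>0$.

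The statement is invariant under a simultaneous change of sign of $\bS,\bc,\bd$ and $f$. Since $\bc$ is not strictly between $\gamma\bd$ and $\bd$, we may assume that
\[
\bc\ge\bd,\qquad \bc\ge\gamma\bd,
\]
and that (ii) holds if $\bd<0$. We will choose $f\in[\gamma\bd,\bc]$. Such an $f$ satisfies $(f-\bc)^2\le1+\bc^2$: if $\bd\ge0$ then $|f-\bc|\le\bc$, and if $\bd<0$ then $|f-\bc|\le\bc-\bd$ and (ii) applies.

Let $f_0=\max\{\gamma\bd,0\}$ and $\ell=\ell_{\bc}$.

\medskip
\emph{Case 1: $\bc-\ell/A_0>f_0$.} For $0<A\le A_0$, put $f(A)=\bc-\ell/A$. By \eqref{eq:match}, every pair $(A,f(A))$ satisfies the second inequality in \eqref{eq:ext}. Let $\Phi(A)$ be the quantity $\Phi$ of Lemma~\ref{lem:comp} for $j=\bc$, $u=\bd$ and $f=f(A)$. If $\Phi(A_0)\ge0$, then part (b) of that lemma gives the first inequality in \eqref{eq:ext} with $A=A_0$.

Suppose that $\Phi(A_0)<0$ and $\ell>0$. At $A_1=\ell/(\bc-f_0)<A_0$ we have $f(A_1)=f_0$. We claim that $\Phi(A_1)>0$. If $\bd\ge0$, then $\Phi(A_1)=\gamma(1+\gamma\bd^2)$. If $\bd<0$, then $\bc>0$ and
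\[
\Phi(A_1)=\gamma\big(1-(1+A_1^2)\bc|\bd|\big).
\]
This is positive, because (ii) and $(\bc+|\bd|)^2\ge4\bc|\bd|$ imply $(2+A_0^2)\bc|\bd|+\bd^2\le1$. Hence $\Phi(A)=0$ for some $A\in(A_1,A_0)$. For this $A$ we have $f(A)>f_0$, and part (a) of Lemma~\ref{lem:comp} gives the first inequality in \eqref{eq:ext}.

Finally, suppose that $\Phi(A_0)<0$ and $\ell=0$. Repeat the preceding argument with a small $\ell'>0$ in place of $\ell$. This is allowed, since part (a) requires only $A(j-f)\ge\ell_j$. We obtain $(A,f)\in[0,A_0]\times[f_0,\bc]$ with $\Lambda_Y\le L_Y(A,f)$ and $A(\bc-f)=\ell'$. Any limit point as $\ell'\to0$ satisfies both inequalities in \eqref{eq:ext}.

\medskip
In the remaining cases $\bc-\ell/A_0\le f_0$, and we take $A=A_0$. Let $f_1=\min\{f_0,\bc\}$. Then $A_0(\bc-f_1)\le\ell$, so \eqref{eq:match} gives
\begin{equation}\label{eq:f1}
\Lambda_Z\le L_Z(A_0,f_1).
\end{equation}

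\emph{Case 2: $\bc-\ell/A_0\le f_0$ and $\bd\ge0$.} Here $f_1=\gamma\bd$. Taking $f=f_1$, we obtain \eqref{eq:ext} from \eqref{eq:f1} and Lemma~\ref{lem:costa}.

\medskip
\emph{Case 3: $\bc-\ell/A_0\le f_0$ and $\bd<0$.} Here $\gamma\bd\le f_1=\min\{0,\bc\}$. Let $f_2=\bd+\ell_{\bd}/A_0$. We first prove two bounds:
\begin{align}
\Lambda_Z&\le L_Z(A_0,f_2) &&\text{if }f_2<f_1,\label{eq:b1}\\
\Lambda_Y&\le L_Y(A_0,\min\{f_2,0\}) &&\text{if }f_2\ge\gamma\bd.\label{eq:b2}
\end{align}
When $f_2<0$, we apply Lemma~\ref{lem:comp}(b) to the triple $(M,V,-\bS)$, with $j=-\bd$ and $f=-f_2\in(0,j]$.

For \eqref{eq:b1}, take $u=-\bc<f$ and zero noise variance in the lemma. Then $\Phi=1+u^2-(f-u)(g-u)$, and by (ii),
\[
(f-u)(g-u)=(f-u)(j-u)+A_0^2(f-u)(j-f)\le(1+A_0^2/4)(j-u)^2\le1+u^2 .
\]
Thus $\Phi\ge0$, and \eqref{eq:b1} follows.

For \eqref{eq:b2} with $f_2<0$, take $u=j$ and noise variance $\ep$. Then $f\le\gamma u$, so $\Phi>0$, and the lemma applies. If instead $f_2\ge0$, then $\ell_{\bd}\ge A_0|\bd|$. By \eqref{eq:ell}, $\EP(V+\bd\bS|M)\ge\eta+\bd^2$. Hence (F2) gives
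\[
\Lambda_Y\le\frac{1+\bd^2+\ep}{\eta+\bd^2+\ep}=L_Y(A_0,0),
\]
which completes the proof of \eqref{eq:b2}.

Now let $f$ be the point of $[\gamma\bd,f_1]$ nearest to $f_2$. Recall that $L_Y$ and $L_Z$ are nonincreasing in $|f-\gamma\bd|$ and $|f-\bc|$, respectively.
\begin{itemize}
\item If $f_2<\gamma\bd$, then $f=\gamma\bd$ lies between $f_2$ and $\bc$. Use \eqref{eq:b1} and Lemma~\ref{lem:costa}.
\item If $\gamma\bd\le f_2<f_1$, then $f=f_2$. Use \eqref{eq:b1} and \eqref{eq:b2}.
\item If $f_2\ge f_1$, then $f=f_1$ lies between $\gamma\bd$ and $\min\{f_2,0\}$. Use \eqref{eq:f1} and \eqref{eq:b2}.
\end{itemize}
In each case \eqref{eq:ext} holds. \qed

\section{Completion of the Proofs of Theorem \ref{th:cap} and Corollary \ref{cor:example}}\label{app:window}

Consider a code for which $\bc$ is strictly between $\gamma\bd$ and $\bd$. Thus $\bc=\tau\bd$, with $\gamma<\tau<1$ and $\bd\ne0$. Lemma~\ref{lem:costa} gives
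\begin{equation}\label{eq:sep}
\Lambda_Y\le\frac{1+\ep}{\eta+\ep},\qquad \eta\Lambda_Z\le1 .
\end{equation}
We keep $v$, and hence $\ep$ and $\gamma$, fixed. We take $A=A_0$, so that $1+P_2''=v\eta$. Let $\beta=\rho_{2s}\sqrt{P_2/Q}$, and define $\beta_0$ by $c+\beta_0=\gamma(1/a+\beta_0)$. Since $c+\beta=\tau(1/a+\beta)$,
\begin{equation}\label{eq:beta0}
1+a\beta_0=\frac{1-ac}{1-\gamma}=\frac{1-\tau}{1-\gamma}\,(1+a\beta),\qquad 0<\frac{1-\tau}{1-\gamma}<1 .
\end{equation}
We give two sufficient conditions for \eqref{eq:outer} to imply \eqref{eq:region} up to $2\delta_n$.

\medskip
\emph{Condition A: $|\beta_0|\le|\beta|$.} Replace $\beta$ by $\beta_0$. The power constraint still holds. By \eqref{eq:beta0} and $\gamma<\tau$, both $|\bd|$ and $|\bc|$ decrease, so $I_Y$ and $I_Z$ do not decrease. For the new parameters $\bc=\gamma\bd$. With $f=\bc$, we get $L_Y=(1+\ep)/(\eta+\ep)$ and $L_Z=1/\eta$. Hence \eqref{eq:region} follows from \eqref{eq:outer} and \eqref{eq:sep}.

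\medskip
\emph{Condition B: $I_Z\ge I_Y$ after $\rho_{21}$ is replaced by $\operatorname{sign}(a)|\rho_{21}|$.} This replacement does not decrease $I_Y$. Take $f=\gamma\bd$. The first two bounds in \eqref{eq:region} then follow from \eqref{eq:outer} and \eqref{eq:sep}. Furthermore,
\[
|f-\bc|=(\tau-\gamma)|\bd|\le(1-\gamma)|\bc| .
\]
So $f$ is admissible, and \eqref{eq:L} gives $L_Z\ge L_Y$. The third bound in \eqref{eq:region} is therefore implied by the sum of the first two.

\medskip
\emph{Proof under \eqref{eq:C3}.} The case $ac=1$ cannot occur, because it gives $\bc=\bd$. If $ac>1$, then \eqref{eq:beta0} gives $a\beta<a\beta_0<-1$. If $ac\le a^2$, then $\gamma\ge a^2$ and \eqref{eq:beta0} give $0\le a\beta_0<a\beta$. In both cases Condition A holds.

If $P_1=0$, then $\rho_{21}=0$ and $I_Y=I_Z=0$. If $ab\ge1$, then $b$ has the sign of $a$ and $|b|\ge1/|a|$. Together with $|\bc|<|\bd|$, this gives $I_Z\ge I_Y$ after the replacement. In both cases Condition B holds. This completes the proof of Theorem~\ref{th:cap}.

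\medskip
\emph{Proof of Corollary~\ref{cor:example}.} Condition \eqref{eq:C2} holds, so we need only consider the codes of this appendix. Here $1/a=1.25$, $a^{-2}-1=0.5625$ and $\beta=\rho_{2s}$. Equation \eqref{eq:beta0} gives $\beta_0=\frac{28}{45}v-0.9$ and $\beta>\beta_0$.

Suppose that Condition A fails. Then $x=-\beta_0$ satisfies $|\beta|<x\le5/18$, and $v=(81-90x)/56$. Hence
\[
\rho_{21}^2=2-v-\beta^2\ge\frac{31}{56}+\frac{45}{28}x-x^2\ge\frac{31}{56}>0.744^2 .
\]
It follows that $(0.85+|\rho_{21}|)^2/(1.25+|\rho_{21}|)^2>0.639$. On the other hand,
\begin{align*}
&v+(0.9+\beta)^2-0.639\big(v+0.5625+(1.25+\beta)^2\big)\\
&\qquad=0.361v-0.547875+0.2025\beta+0.361\beta^2\\
&\qquad\le-0.025-0.58x+0.2025x+0.361x^2<0 .
\end{align*}
These two estimates give $I_Z\ge I_Y$, so Condition B holds. \qed

\section{Proof of Theorem \ref{th:sub}}\label{app:sub}

Let $\nu=a^{-2}>1$ and $q=Q/a^2$. After rescaling, the channel is $Y=X+S+N_Y$ and $Z=X+N_Z$, where $X=X_2$ and the variances of $S,N_Y,N_Z$ are $q,\nu,1$.

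\medskip
\emph{Step 1: an achievable rate.} Choose $p>0$ such that
\[
p-\log(1+p)=\log(1+p/\nu).
\]
Such a $p$ exists, since the left side is the smaller one near zero and the larger one near infinity. Because $\nu\log(1+p/\nu)>\log(1+p)$, we have $(1+\nu)\log(1+p/\nu)>p$. Hence
\begin{equation}\label{eq:mu}
\mu:=\frac{\log(1+p/\nu)}{2p}>\frac1{2(1+\nu)} .
\end{equation}
For $P_2<p$, let $T_0$ be Bernoulli with mean $\delta=P_2/p$, and let $X'\sim\mathcal N(0,p)$, with $T_0,X',S$ independent. Set
\[
X=T_0X',\qquad T_Y=T_0\Big(X'+\frac p{p+\nu}S\Big),
\]
and let $T_Z$ be constant. Then $K_+=K_Y+K_Z$, and Costa's computation gives $K_Y\ge\frac\delta2\log(1+p/\nu)=\mu P_2$. Also
\[
K_Z=I(T_0;Z)\ge\delta D\big(\mathcal N(0,1+p)\,\|\,P_Z\big).
\]
As $\delta\to0$, the law $P_Z$ tends to $\mathcal N(0,1)$. By lower semicontinuity, the limit inferior of the divergence is at least $\frac12(p-\log(1+p))=\mu p$. Thus the rate $(\mu-o(1))P_2$ is achievable as $P_2\to0$, uniformly in $q$.

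\medskip
\emph{Step 2: a bound on $R_G$.} Consider one jointly Gaussian choice of power $P$. We may take all means to be zero. Let $K=K_++(\nu-1)K_Y$. We show that, for all large $q$ and all $P\ge0$,
\begin{equation}\label{eq:Kbound}
K\le\big(1+C/\sqrt q\,\big)P/2 ,
\end{equation}
where $C$ depends only on $\nu$. Define
\[
p_0=\Var(X|T_0,S),\qquad p_1=\Var(X|T_0,T_Y,S),
\]
\[
r_Y=I(T_0;Y)-I(T_0;S),\qquad r_Z=I(T_0;Z)-I(T_0;S).
\]
The inequality $I(U;B|W)-I(U;B'|W)\le I(U;B|B',W)$ gives
\begin{align*}
K_Z-I(T_Y;T_Z|T_0,S)&\le r_Z+I(T_Z;Z|T_0,T_Y,S)\le r_Z+\tfrac12\log(1+p_1),\\
K_Y&\le r_Y+I(T_Y;Y|T_0,S)=r_Y+\tfrac12\log\frac{\nu+p_0}{\nu+p_1},
\end{align*}
and also
\[
r_Z\le\tfrac12\log\frac{1+P}{1+p_0},\qquad r_Y\le\tfrac12\log\frac{\nu+P}{\nu+p_0}.
\]
Therefore $K\le\frac12\log(1+P)+\frac\nu2\log(1+P/\nu)$, which is at most $P/2$ once $P$ exceeds some $P_*=P_*(\nu)$. The same bounds and $\log(1+x)\le x$ give
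\[
K\le r_Z+\nu r_Y+p_0/2,\qquad r_Z\le(P-p_0)/2,\qquad \nu r_Y\le(P-p_0)/2 .
\]
Thus $K\le P/2$ if $r_Z\le0$, and $K\le P/2+\nu r_Y$ in all cases.

It remains to bound $r_Y$ when $r_Z>0$ and $P\le P_*$. For $B\in\{S,Y,Z\}$, let $\varrho_B^2=\Var(\Ex[B|T_0])/\Var(B)$, with $\varrho_B\ge0$. Since $r_Z>0$,
\[
\varrho_S^2<\varrho_Z^2\le P/(1+P).
\]
Let $t=\sqrt{P/q}$, and take $q$ so large that $t\le1/2$. The triangle inequality gives
\[
\varrho_Y\le\frac{\varrho_S+t}{1-t}\le\varrho_S+4t .
\]
For large $q$, the quantity $1-\varrho_Y^2$ is therefore at least $1/(2(1+P_*))$. Hence
\[
r_Y=\frac12\log\frac{1-\varrho_S^2}{1-\varrho_Y^2}\le(1+P_*)\,4t\,(2\sqrt P+4t).
\]
The right side is at most a constant multiple of $P/\sqrt q$, which proves \eqref{eq:Kbound}.

Finally, $(1+\nu)\min\{K_Y,K_Z,K_+/2\}\le K$, and the same holds for time averages. Since \eqref{eq:Kbound} is linear in $P$,
\[
R_G\le\frac{(1+C/\sqrt q)P_2}{2(1+\nu)} .
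\]
Together with Step 1 and \eqref{eq:mu}, this proves the theorem for any $\theta$ with $1<\theta<2(1+\nu)\mu$. \qed

\end{document}
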